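# SOLUTION OF HYPERBOLIC MEDIAN AND OPERATOR SCALING PROBLEMS USING EXACT HOMOGENEOUS CONIC FORMULATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the homogeneous model for monotone complementarity to geodesically convex programs, and use it to rewrite several such programs as ordinary conic programs. The minimizers of a weighted average of $m$ distances to points or totally geodesic subspaces of hyperbolic space are described exactly by a second order cone system with $O(m)$ cones. The minimizers in the $n$-dimensional operator scaling and Brascamp–Lieb problems are described exactly by a linear matrix inequality of polynomial size. These formulations have barrier parameters $\nu=O(m)$ and $\nu=2n$ regardless of the diameter of the problem. If a minimizer lies within Hilbert distance $R$ of the starting point, Euclidean path following reaches additive error $\epsilon$ in $O(\sqrt\nu\,(R+\log(\nu/\epsilon)))$ Newton steps in exact arithmetic. For the geometric median of $m$ points, a randomized starting point removes $R$: with probability at least $1/3$, $O(\sqrt m\log(m/\epsilon))$ steps suffice. The previous interior point bound grows linearly with the diameter.

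**Key words.** homogeneous algorithms, interior point methods, geodesic convexity, hyperbolic space, operator scaling, semidefinite programs

**AMS subject classifications.** 90C22, 90C25, 90C33, 90C51

## 1. Introduction.

We study two families of problems that are convex along the geodesics of a curved space. The first is the location problem in hyperbolic space,

$$\min_{x\in\mathbb H^n}\ f(x)=\sum_{i=1}^m w_i\,d(x,S_i),\qquad w_i>0,\quad \sum_i w_i=1, \tag{1.1}$$

where each $S_i$ is a totally geodesic subspace. When the $S_i$ are points, a minimizer is a *geometric median*. The second is the scaling problem

$$\inf_{X\succ0}\ f(X)=\sum_{j=1}^m c_j\log\det\Phi_j(X)-\log\det X,\qquad \Phi_j(X)=\sum_k A_{jk}XA_{jk}^*. \tag{1.2}$$

Here the $A_{jk}$ are $n_j\times n$ matrices, $\Phi_j(I)\succ0$, $c_j>0$, and $\sum_jc_jn_j=n$. The case $m=1$, $n_1=n$ is *operator scaling* [12]. With one real matrix for each $j$, the number $\exp(-\frac12\inf f)$ is the *Brascamp–Lieb constant* [4, 20].

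Neither objective is, in general, convex in its usual coordinates, and special algorithms have been developed for them. Allen-Zhu *et al.* [1] and Bürgisser *et al.* [5] gave second order geodesic methods for scaling problems. In the Klein model of $\mathbb H^n$ a geodesically convex function becomes quasiconvex, which is enough for the ellipsoid method [6].

Hirai, Nieuwboer and Walter [13] extended interior point methods (IPMs) to manifolds. For the median of $m$ points of diameter $D\ge1$, their barrier has parameter $O(mD^2)$, and their path following phase takes $O(\sqrt m\,D\log(mD/\epsilon))$ steps. Criscitiello, Nieuwboer and Walter [7] showed that growth with the diameter is inherent in that framework. Even for hyperbolic balls and triangles, the parameter of every barrier grows polynomially with the diameter.

Our starting point is the homogeneous model of Andersen and Ye [2], which Huang and Mehrotra [14] developed into a solver for general convex programs. It replaces a monotone map $h$ by

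$$F(x,\tau)=\big(\tau h(x/\tau),\ -x^Th(x/\tau)\big). \tag{1.3}$$

The map $F$ is homogeneous of degree one and orthogonal to its argument, so complementarity holds automatically. The Riemannian gradients of (1.1) and (1.2), extended to a cone, have the same two properties. We relax the graph of the gradient to a convex cone and use orthogonality to show that the relaxation is exact. The objective function does not appear in the resulting conic program.

We obtain the following results.

1. The minimizers of (1.1) are described exactly by a homogeneous self-dual second order cone system (Theorem 3.1). Busemann terms need one second order cone each, and squared distances need exponential cones in addition.
2. The minimizers of (1.2) are described exactly by a linear matrix inequality (Theorem 3.3). Positivity of operator capacity and finiteness of a Brascamp–Lieb constant with rational data each reduce to one semidefinite feasibility problem (Corollary 3.4).
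3. The formulations of (1.1) and (1.2) have barriers with parameters $\nu=4m+4$ and $\nu=2n$. If a minimizer lies within Hilbert distance $R$ of the starting point, $O(\sqrt\nu(R+\log(\nu/\epsilon)))$ Newton steps give error $\epsilon$ (Theorem 4.4).
4. For the geometric median, $O(\sqrt m\log(m/\epsilon))$ Newton steps suffice with probability at least $1/3$, whatever the diameter (Theorem 4.6).

For (1.2), $R$ is the logarithm of a condition number. In terms of $R$, the bounds for operator scaling in [5, 13] are $\sqrt n\,R\log(1/\epsilon)$ up to further logarithms, and item 3 replaces this product by a sum. There is no conflict with [7], because our barriers are defined on Euclidean cones of position and gradient variables. All step counts assume exact arithmetic.

Several ingredients have precedents.

- In the hyperbolic case, our cones are homogeneous versions of the convex representations of monotone operators due to Fitzpatrick [10], Nesterov and Nemirovskii [18, Chapter 7], and Juditsky and Nemirovski [15].
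- The correspondence between hyperbolic and Euclidean vector fields is the infinitesimal Pogorelov map of rigidity theory; see [19].
- The closest precedent for item 2 is due to Bennett *et al.* [4, Proposition 3.6], who characterize Gaussian Brascamp–Lieb extremizers by matrix inequalities that a trace identity forces to be tight. The rank one case has a convex formulation in logarithmic variables [3]. Yamazaki [21] proved a related inequality for the matrix Karcher mean.

We do not know of earlier conic formulations of the hyperbolic median or of general operator scaling.

Section 2 develops the homogeneous formulation, and Section 3 makes it explicit for (1.1) and (1.2). Section 4 gives the algorithm and its analysis. Section 5 discusses limitations.

## 2. Homogeneous formulation for geodesically convex programs.

We treat two settings together. Each has a vector space $E$, a cone $K\subset E$, and a function $B$ on $\operatorname{int}K$ with $B(tx)=B(x)-r\log t$.

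**(L)** $E=\mathbb R^{n+1}$ with points $x=(x_0;\bar x)$, and $[x,y]:=x_0y_0-\bar x^T\bar y$. The cone is $K=\{x: x_0\ge\|\bar x\|\}$, with $B(x)=-\frac12\log[x,x]$ and $r=1$. Note that $[x,y]\ge0$ for $x,y\in K$.

**(P)** $E$ is the space of real symmetric or complex Hermitian $n\times n$ matrices. The cone $K$ is the positive semidefinite cone, with $B(X)=-\log\det X$ and $r=n$.

Write $x\preceq y$ for $y-x\in K$, and let

$$g_x:=D^2B(x),\qquad \pi_x(v):=-DB(x)[v]=g_x(x,v).$$

Thus $\pi_x(v)=[x,v]/[x,x]$ in case (L), and $\pi_X(V)=\operatorname{tr}X^{-1}V$ in case (P). The functional $\pi_x$ is positive on $K\setminus\{0\}$.

The level set $M=\{B=0\}$ with metric $g$ is $\mathbb H^n$, of curvature $-1$, in case (L). In case (P) it is the manifold of positive definite matrices of determinant one. We denote its distance by $d$ and fix a base point $o\in M$, taking $o=I$ in case (P). A tangent vector $v$ at $x$ of norm at most $c$ satisfies $\pm v\preceq cx$.

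We also use the Hilbert distance

$$\delta(x,y):=\min\{\log(\beta/\alpha):\ \alpha y\preceq x\preceq\beta y,\ \alpha>0\}.$$

In case (L), $\delta=2d$. In case (P), $\delta\le2d$, and $\delta(I,X)$ is the logarithm of the condition number of $X$.

Let $f:M\to\mathbb R$ be geodesically convex, with Riemannian subdifferential $\partial f$. Extend both to $\operatorname{int}K$ by $f(tx)=f(x)$ and $\partial f(tx)=t\,\partial f(x)$ for $t>0$. We use the standard facts that $f$ is locally Lipschitz, that subdifferentials of finite geodesically convex functions add, and that

$$\pi_y(u)=0\quad\text{for }u\in\partial f(y),\qquad f'(y;x)=\max_{u\in\partial f(y)}g_y(u,x). \tag{2.1}$$

### 2.1. Representing cones.

DEFINITION 2.1. *A convex cone $C\subset E\times E$ represents $f$ if*

- (R1) *$(x,v)\in C$ whenever $x\in\operatorname{int}K$ and $v\in\partial f(x)$;*
- (R2) *$\pi_x(v)\ge0$ whenever $(x,v)\in C$ and $x\in\operatorname{int}K$.*

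LEMMA 2.2. *Let $C$ represent $f$, and let $(x,v)\in C$ with $x\in K$. Then $f'(y;x)\le\pi_y(v)$ for every $y\in\operatorname{int}K$.*

*Proof.* Let $u\in\partial f(y)$. For $t\ge0$ the pair $(y+tx,u+tv)$ lies in $C$, so $\pi_{y+tx}(u+tv)\ge0$. This function of $t$ vanishes at $t=0$. Its derivative there, $\pi_y(v)-g_y(u,x)$, is therefore nonnegative. Now use (2.1). □

Let $f=\sum_iw_if_i$ with $w_i>0$, and let $C_i$ represent the geodesically convex function $f_i$. For $\eta\ge0$ consider the convex system

$$x\succeq o,\qquad (x,v_i)\in C_i\quad(i=1,\dots,m),\qquad \sum_iw_iv_i\preceq\eta x. \tag{2.2}$$

The first condition only normalizes a point of $\operatorname{int}K$. The others are homogeneous.

THEOREM 2.3. *Consider $f$ and the associated system (2.2).*

1. *A point $x\succeq o$ extends to a solution with $\eta=0$ if and only if it minimizes $f$. Every such solution satisfies $\sum_iw_iv_i=0$ and $\pi_x(v_i)=0$ for all $i$.*
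2. *Suppose $f$ is $\Lambda$-Lipschitz with respect to $\delta$, and $x$ extends to a solution with $\eta>0$. Then, for all $y\in\operatorname{int}K$,*

$$f(x)-f(y)\le r\eta\,\big(\delta(x,y)+1+\log(1+\Lambda/\eta)\big). \tag{2.3}$$

*Proof.* Let $(x,v_1,\dots,v_m)$ solve (2.2), and put $y_t=y+tx$. By Lemma 2.2,

$$f'(y_t;x)\le\pi_{y_t}\Big(\sum_iw_iv_i\Big)\le\eta\,\pi_{y_t}(x)=-\eta\frac{d}{dt}B(y_t).$$

Integration gives

$$f(y+tx)\le f(y)+\eta\big(B(y)-B(y+tx)\big),\qquad t\ge0. \tag{2.4}$$

Suppose $\eta=0$. Since $f(y+tx)=f(x+y/t)\to f(x)$ as $t\to\infty$, the point $x$ is a minimizer. The slack $s=-\sum_iw_iv_i\in K$ satisfies $\pi_x(s)+\sum_iw_i\pi_x(v_i)=0$. All terms are nonnegative, so all vanish and $s=0$. Conversely, at a minimizer there are $v_i\in\partial f_i(x)$ with $\sum_iw_iv_i=0$, and (R1) applies. This proves part 1.

For part 2, write $\delta=\delta(x,y)$ and scale $y$ so that $y\preceq x\preceq e^\delta y$. From $tx\preceq y+tx\preceq(1+t)x$ we get $f(x)\le f(y+tx)+\Lambda/t$. From $y+tx\preceq(1+te^\delta)y$ we get

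$$B(y)-B(y+tx)\le r\big(\delta+\log(1+t)\big).$$

Take $t=\Lambda/\eta$ in (2.4) and use $r\ge1$. □

The next lemma shows that (2.2) is solvable for every $\eta>0$ when $f$ is bounded below.

LEMMA 2.4. *Let $\eta>0$, $y^0\in M$, and $f(y^0)\le\inf f+\eta/2$. There are $y\in M$ and $v\in\partial f(y)$ with $\delta(y,y^0)\le2$ and $\pm v\preceq(\eta/2)y$.*

*Proof.* The function $f+(\eta/2)d(\cdot,y^0)$ is coercive, so it has a minimizer $y$. Comparison with $y^0$ gives $d(y,y^0)\le1$. The optimality condition gives $v\in\partial f(y)$ of norm at most $\eta/2$. □

### 2.2. Relation to the monotone complementarity problem.

In case (L), let $\mathcal A$ be a set of pairs $(x,v)$ with $x\in M$ and $[x,v]=0$, that is, a possibly multivalued vector field. Define an operator $h$ on the Euclidean unit ball by $h(\bar x/x_0)\ni\bar v/x_0$. Tangency gives

$$(\bar v,-v_0)=\big(x_0h(\bar x/x_0),\ -\bar x^Th(\bar x/x_0)\big),$$

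which is (1.3) with $\tau=x_0$.

THEOREM 2.5. *In case (L) the following are equivalent.*

1. *The field $\mathcal A$ is monotone: $g_x(v,\log_xy)+g_y(u,\log_yx)\le0$ for all $(x,v),(y,u)\in\mathcal A$.*
2. *The operator $h$ is monotone in the Euclidean sense.*
3. *$[x,v]\ge0$ on the convex cone generated by $\mathcal A$.*

*In particular, every finite geodesically convex function on $\mathbb H^n$ has a representing cone.*

*Proof.* We show that each statement is equivalent to $[x,u]+[y,v]\ge0$ for all pairs in $\mathcal A$. With $d=d(x,y)$ we have $\log_xy=\frac{d}{\sinh d}(y-x\cosh d)$. Hence the sum in statement 1 equals $-\frac d{\sinh d}([x,u]+[y,v])$.

For statement 2, tangency gives

$$\Big(\frac{\bar x}{x_0}-\frac{\bar y}{y_0}\Big)^T\Big(\frac{\bar v}{x_0}-\frac{\bar u}{y_0}\Big)=\frac{[x,u]+[y,v]}{x_0y_0}.$$

For statement 3, if $(x^k,v^k)\in\mathcal A$, then

$$\Big[\sum_k\lambda_kx^k,\sum_k\lambda_kv^k\Big]=\sum_{k<l}\lambda_k\lambda_l\big([x^k,v^l]+[x^l,v^k]\big).$$

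The last assertion follows because $\partial f$ is monotone. □

*Remark.* The last assertion fails in case (P) for $n\ge3$. The distance to the geodesic $\{\operatorname{diag}(e^t,e^{-t},1,\dots,1)\}$ is geodesically convex. The positive multiples of its minimizers do not form a convex set, so by Theorem 2.3 it has no representing cone.

## 3. Explicit formulations.

### 3.1. Hyperbolic location problems.

A totally geodesic subspace of $\mathbb H^n$ has the form $S=V\cap M$, where $V$ is a linear subspace meeting $M$. Let $P$ be the projection onto $V$ that is orthogonal for $[\cdot,\cdot]$, and let $P^\perp=I-P$. For a single point $p$ we have $Px=[x,p]p$. On $V^\perp$, the quantity $|b|:=\sqrt{-[b,b]}$ is a Euclidean norm.

Let $x\in M$, $a=Px$, $b=P^\perp x$, and $d=d(x,S)$. Then $a\in\operatorname{int}K$, $\sqrt{[a,a]}=\cosh d$, and $|b|=\sinh d$. For $d>0$ the gradient of $d(\cdot,S)$ is

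$$v=a\tanh d+b\coth d. \tag{3.1}$$

For $d=0$ the subdifferential is the unit ball of $V^\perp$.

For a nonzero $\xi\in\partial K$, the *Busemann function* is $x\mapsto\log[x,\xi]$ on $M$. Its gradient is the unit vector $x-\xi/[x,\xi]$. A minimizer of an average of Busemann functions is a conformal barycenter [8].

THEOREM 3.1. *The distance to $S$ and the Busemann function of $\xi$ are represented, respectively, by*

$$C_S=\{(x,v):\ Px+P^\perp v\in K,\ \ Pv+P^\perp x\in K\},$$

$$C_\xi=\{(x,v):\ x+v\in K,\ \ x-v\in\mathbb R\xi\}.$$

*Consequently, $x\succeq o$ is a multiple of a minimizer of (1.1) if and only if there are $v_1,\dots,v_m$ with*

$$\sum_iw_iv_i=0,\qquad P_ix+P_i^\perp v_i\in K,\qquad P_iv_i+P_i^\perp x\in K\quad(i=1,\dots,m). \tag{3.2}$$

*Proof.* Put $z=Px+P^\perp v$ and $z'=Pv+P^\perp x$. Then $[z,z']=[x,v]$, so $z,z'\in K$ implies (R2).

To check (R1), take $x\in M$. If $d>0$, then (3.1) gives $z=a+b\coth d$ and $z'=z\tanh d$. We have $[z,z]=0$ and $[z,a]>0$, so $z,z'\in K$. If $d=0$, then $z=x+v\in K$ and $z'=0$.

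On $C_\xi$ we have $[x-v,x-v]=0$, and so $4[x,v]=[x+v,x+v]\ge0$. This is (R2). If $v$ is the gradient at $x\in M$, then $x-v=\xi/[x,\xi]$, and $x+v\in K$ because $v$ is a unit tangent vector. This is (R1). The last statement follows from Theorem 2.3. □

In the variables $(z_i,z_i')$, the linear conditions in (3.2) define a subspace of half the total dimension on which $\sum_iw_i[z_i,z_i']=0$. Thus (3.2) is a homogeneous self-dual complementarity system, like that of Ye, Todd and Mizuno [22], over second order cones.

Convex functions of the distance can be treated as well. Let $\psi:[0,\infty)\to\mathbb R$ be convex and nondecreasing. Define the even convex function

$$\Gamma(t)=\int_0^{|t|}\psi'(\operatorname{artanh}s)\,ds\quad(|t|\le1),\qquad \Gamma(t)=+\infty\quad(|t|>1),$$

and let $\Gamma^*$ be its conjugate.

PROPOSITION 3.2. *The function $\psi(d(\cdot,S))$ is represented by the cone of all $(x,v)$ such that $Px,Pv\in K$ and, for some $\alpha,\beta,\sigma,\kappa\ge0$,*

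$$\alpha\le\sqrt{[Px,Px]},\quad \kappa\le\sqrt{[Pv,Pv]},\quad |P^\perp x|\le\beta,\quad |P^\perp v|\le\sigma,$$

$$\alpha\Gamma(\beta/\alpha)+\alpha\Gamma^*(\sigma/\alpha)\le\kappa.$$

*The perspective functions are extended to $\alpha=0$ by closure.*

*Proof.* The constraints are convex and homogeneous. If $\alpha>0$, the Fenchel–Young inequality gives $\beta\sigma\le\alpha\kappa$. If $\alpha=0$, then $\beta=0$ because $\Gamma$ has bounded domain, and the same inequality holds. By the reverse Cauchy–Schwarz inequality on $K$ and the ordinary one on $V^\perp$,

$$[x,v]=[Px,Pv]+[P^\perp x,P^\perp v]\ge\alpha\kappa-\beta\sigma\ge0.$$

This proves (R2).

A subgradient at $x\in M$ has norm $\lambda\in\partial\Gamma(\tanh d)$. It equals $\lambda$ times (3.1) if $d>0$, and it lies in $V^\perp$ if $d=0$. In both cases

$$(\alpha,\beta,\sigma,\kappa)=(\cosh d,\ \sinh d,\ \lambda\cosh d,\ \lambda\sinh d)$$

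satisfies the five inequalities with equality. This proves (R1). □

For $\psi(d)=d^2/2$ we obtain

$$\Gamma(t)=\tfrac12\big((1+t)\log(1+t)+(1-t)\log(1-t)\big),\qquad \Gamma^*(s)=\log\cosh s.$$

The hyperbolic Karcher mean is therefore described by $O(m)$ second order and exponential cones.

### 3.2. Scaling problems.

The function (1.2) is homogeneous of degree zero and geodesically convex [1, 20]. It is $n$-Lipschitz with respect to $\delta$, because each $\Phi_j$ preserves order. Its Riemannian gradient is $X\nabla f(X)X=G(X)-X$, where

$$G(X):=\sum_{j,k}c_j\,XA_{jk}^*\Phi_j(X)^{-1}A_{jk}X,\qquad \operatorname{tr}X^{-1}G(X)=\sum_jc_jn_j=n. \tag{3.3}$$

The scaled matrices $\tilde A_{jk}=\Phi_j(X)^{-1/2}A_{jk}X^{1/2}$ satisfy

$$\sum_k\tilde A_{jk}\tilde A_{jk}^*=I,\qquad T(X):=\sum_{j,k}c_j\tilde A_{jk}^*\tilde A_{jk}=X^{-1/2}G(X)X^{-1/2}.$$

The aim of scaling is to make $T(X)$ equal or close to $I$.

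THEOREM 3.3. *Consider the linear matrix inequalities in $X$ and $W_{jk}$*

$$X\succeq I,\qquad \begin{pmatrix}\Phi_j(X)&A_{jk}X\\ XA_{jk}^*&W_{jk}\end{pmatrix}\succeq0\quad\text{for all }j,k,\qquad \sum_{j,k}c_jW_{jk}\preceq(1+\eta)X. \tag{3.4}$$

1. *For $\eta=0$, a matrix $X\succeq I$ extends to a solution if and only if it minimizes (1.2).*
2. *For $\eta>0$, it extends to a solution if and only if $T(X)\preceq(1+\eta)I$. In that case $\|T(X)-I\|_{\rm tr}\le2n\eta$, and (2.3) holds with $r=\Lambda=n$.*

*Proof.* For $X\succ0$, the block inequality says that $W_{jk}\succeq XA_{jk}^*\Phi_j(X)^{-1}A_{jk}X$. Hence

$$C=\{(X,V):\ X\succ0,\ V\succeq G(X)-X\}$$

is a projection of a convex cone. It contains the graph of the gradient, and $\operatorname{tr}X^{-1}V\ge0$ on $C$ by (3.3). So $C$ represents $f$, and (3.4) describes the same matrices $X$ as (2.2). Theorem 2.3 now applies.

For the trace norm bound, note that the eigenvalues of $T(X)-I$ are at most $\eta$ and sum to zero. □

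For operator scaling [12] and for Brascamp–Lieb data [4], it is known that $\inf f>-\infty$ if and only if

$$\dim U\le\sum_jc_j\dim\Big(\sum_kA_{jk}U\Big)\quad\text{for every subspace }U. \tag{3.5}$$

COROLLARY 3.4. *In these two cases, suppose the $c_j$ have common denominator $q$. Then $\inf f>-\infty$ if and only if (3.4) is feasible with $\eta=1/(2nq)$.*

*Proof.* Boundedness implies feasibility by Lemma 2.4. Conversely, let $X$ be feasible. It suffices to prove (3.5) for the $\tilde A_{jk}$, which differ from the $A_{jk}$ by changes of basis.

Let $\Pi$ and $\Pi_j$ be the orthogonal projections onto $U$ and $\sum_k\tilde A_{jk}U$. Since $T(X)\preceq(1+\eta)I$ and $\operatorname{tr}T(X)=n$,

$$\dim U-n\eta\le\operatorname{tr}\Pi T(X)=\sum_{j,k}c_j\|\Pi_j\tilde A_{jk}\Pi\|_F^2\le\sum_jc_j\operatorname{tr}\Pi_j.$$

Both sides of (3.5) are multiples of $1/q$, and $n\eta<1/q$. So (3.5) holds. □

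For rational data this semidefinite system has polynomial bit size even when the $c_j$ are written in binary. The scaling algorithm of [11] depends polynomially on $q$ itself. We do not bound the size of the solutions, so the corollary is a reduction and does not by itself give a polynomial time algorithm.

*Remark.* Exactness extends to King's equations [16] for an arbitrary quiver. Given matrices $A_a$ on the arrows, dimensions $n_i$ at the vertices, and weights with $\sum_i\sigma_in_i=0$, these equations ask for $X_i\succ0$ with

$$\sum_{a:\,i\to l}X_iA_a^*X_l^{-1}A_aX_i-\sum_{a:\,l\to i}A_aX_lA_a^*=\sigma_iX_i.$$

Replacing $=$ by $\preceq$ gives linear matrix inequalities, by Schur complements. Multiply the $i$th slack by $X_i^{-1}$, take traces, and sum over $i$. The result is zero, so every slack vanishes.

## 4. A homogeneous interior point algorithm.

We solve (2.2) as a homogeneous conic feasibility problem. Let $\mathcal C$ be a closed pointed convex cone with a $\nu$-logarithmically homogeneous self-concordant barrier $b$. Let $L$ be a subspace and $z^0\in\operatorname{int}\mathcal C\setminus L$. Put $\ell:=-Db(z^0)$, so that $\ell(z^0)=\nu$.

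On $L+\mathbb Rz^0$ define the linear function $\theta$ by $z-\theta(z)z^0\in L$. It measures the residual of $z$ relative to that of $z^0$. We minimize $\theta$ over

$$Z:=\{z\in\mathcal C\cap(L+\mathbb Rz^0):\ \ell(z)=\nu\}.$$

Newton steps and the dual local norm $\|\cdot\|_z^*$ are taken on the affine hull of $Z$.

> **Algorithm 1** Homogeneous path following
>
> **Input:** $\mathcal C$, $b$, $L$, $z^0$.
>
> **Output:** A point $\hat z\in L\cap\operatorname{int}\mathcal C$.
>
> 1. Set $z:=z^0$ and $t:=0$.
> 2. Set $t:=t+5/(36\|\theta\|_z^*)$.
> 3. Update $z$ by one full Newton step for $t\theta+b$.
> 4. If $\theta(z)\le-2\nu/t$, return $\hat z:=z^0+z/|\theta(z)|$. Otherwise go to step 2.

### 4.1. Convergence of the homogeneous algorithm.

We use three standard facts.

- The closed unit ball of the local norm at $z^0$ lies in $\mathcal C$.
- $\|z\|_{z^0}\le\ell(z)$ for every $z\in\mathcal C$ [18, Section 2.3].
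- When started at the analytic center, steps 2 and 3 produce interior points $z^k$ and parameters $t_k$ such that [17, Theorems 4.2.7–4.2.9]

$$\theta(z^k)-\min_Z\theta\le\frac{2\nu}{t_k},\qquad t_k\ge\frac{5}{36\|\theta\|^*_{z^0}}\Big(1+\frac5{4+36\sqrt\nu}\Big)^{k-1}. \tag{4.1}$$

LEMMA 4.1. *Suppose $u\in\mathcal C$, $\alpha>0$ and $\chi\ge1$ satisfy $u+\alpha z^0\in L$ and $\ell(u)\le\nu\chi\alpha$. Then Algorithm 1 stops after $O(\sqrt\nu\log(2\nu\chi))$ steps. Its output lies in $L$ and satisfies*

$$\hat z-z^0\in\mathcal C,\qquad (1+2\nu\chi)z^0-\hat z\in\mathcal C.$$

*Proof.* Every $z\in Z$ has $\|z\|_{z^0}\le\nu$. Hence $Z$ is compact and $\nu z^0-z\in\mathcal C$. The point $z^0$ is the analytic center of $Z$, because $Db(z^0)=-\ell$ is constant on $Z$.

Since $z^0\notin L$, we have $u\ne0$. The point $\nu u/\ell(u)$ lies in $Z$, and $\theta$ takes the value $-\nu\alpha/\ell(u)$ there. Thus $\theta^*:=\min_Z\theta\le-1/\chi$. Also $\|\theta\|_{z^0}^*\le\theta(z^0)-\theta^*=1+|\theta^*|$.

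By (4.1), the test in step 4 succeeds once $2\nu/t_k\le|\theta^*|/2$. This takes

$$O\Big(\sqrt\nu\log\frac{2\nu(1+|\theta^*|)}{|\theta^*|}\Big)=O(\sqrt\nu\log(2\nu\chi))$$

steps. At termination, $|\theta^*|\le|\theta(z)|+2\nu/t\le2|\theta(z)|$, so $1/|\theta(z)|\le2\chi$. The assertions about $\hat z$ follow. □

We now specify the input for $0<\eta\le1/2$.

**Case (L).** Let $f=\sum_iw_if_i$ with $\sum_iw_i=1$, where each $f_i$ is a distance or a Busemann function as in Theorem 3.1. The variables are $z=(x,v_1,\dots,v_m,s)$, restricted by the linear conditions in the cones $C_\xi$. Set

$$\mathcal C=\{x\in K,\ s\in K,\ (x,v_i)\in C_i\},\qquad L=\Big\{\sum_iw_iv_i+s=\eta x\Big\},\qquad z^0=(o,\dots,o).$$

The barrier is the sum of $-\log[y,y]$ over all constraints $y\in K$, with each Busemann constraint counted twice. Thus $\nu=4m+4$.

At $z^0$, both cone variables of $C_S$ equal $o$, and in general their sum is $x+v$. The cone variable of $C_\xi$ equals $2o$ at $z^0$. Differentiation therefore gives

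$$\ell(z)=2[o,x+s]+2\sum_i[o,x+v_i]. \tag{4.2}$$

The positions of the data do not enter (4.2). A Newton step takes $O(mn^3)$ operations by block elimination of the $v_i$.

**Case (P).** Let $\mathcal C$ be the closure of $\{(X,W):X\succ0,\ W\succ G(X)\}$. Set

$$b(X,W)=-\log\det(W-G(X))-\log\det X,\qquad L=\{W=(1+\eta)X\},\qquad z^0=(I,G(I)+I).$$

Since $\operatorname{tr}G(I)=n$, we have $z^0\notin L$. A Newton step solves a linear system of order $O(n^2)$.

LEMMA 4.2. *This function $b$ is a logarithmically homogeneous self-concordant barrier for $\mathcal C$ with $\nu=2n$.*

*Proof.* We use the composition rule of [18, Proposition 5.1.7], applied to matrix cones as in [9]. It says that $b$ is a $2n$-self-concordant barrier provided that

$$D^2G(X)[H,H]\succeq0,\qquad \pm D^3G(X)[H,H,H]\preceq3D^2G(X)[H,H]\quad\text{whenever }\pm H\preceq X.$$

Consider one term of (3.3). Write $Y=\Phi_j(X)$, $Y'=\Phi_j(H)$, $U=A_{jk}X$, $U'=A_{jk}H$, and $Q=U'-Y'Y^{-1}U$. Since $U+tU'=(Y+tY')Y^{-1}U+tQ$,

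$$(U+tU')^*(Y+tY')^{-1}(U+tU')=(\text{affine in }t)+t^2Q^*(Y+tY')^{-1}Q.$$

The second and third derivatives at $t=0$ are $2Q^*Y^{-1}Q$ and $-6Q^*Y^{-1}Y'Y^{-1}Q$. As $\pm Y'\preceq Y$, both conditions hold. Logarithmic homogeneity follows from $G(tX)=tG(X)$. □

*Assumption 4.3.* There is $y^0\in M$ with $\delta(o,y^0)\le R$ and $f(y^0)\le\inf f+\eta/2$.

THEOREM 4.4. *In either case above, let Assumption 4.3 hold and put $N=R+\log(\nu/\eta)$. Algorithm 1 stops after $O(\sqrt\nu\,N)$ Newton steps with a solution of (2.2) whose $x$-component satisfies*

$$\delta(o,x)=O(N),\qquad f(x)-\inf f=O(r\eta N).$$

*In particular, suppose a minimizer lies within Hilbert distance $R$ of $o$, and let $0<\epsilon\le1$. The choice $\eta=c\epsilon/(r(R+\log(\nu/\epsilon)))$, with a small absolute constant $c$, gives error at most $\epsilon$ in $O(\sqrt\nu(R+\log(\nu/\epsilon)))$ steps.*

*Proof.* Let $\beta=e^{R+2}$. After rescaling, Lemma 2.4 gives $y$ and $v\in\partial f(y)$ with

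$$o\preceq y\preceq\beta o,\qquad \pm v\preceq(\eta/2)y.$$

We construct the point $u$ required by Lemma 4.1.

*Case (L).* Write $v=\sum_iw_iv_i$ with $v_i\in\partial f_i(y)$. Each $f_i$ is $1$-Lipschitz, so $v_i\preceq y$. Let

$$\alpha=\eta/4,\qquad s=\eta y-v-(2-\eta)\alpha o,\qquad u=(y,v_1,\dots,v_m,s).$$

Then $u+\alpha z^0\in L$. Moreover $s\succeq(\eta/2)y-2\alpha o\succeq0$, so $u\in\mathcal C$. Since $s\preceq2y$ and $[o,y]\le\beta$, (4.2) gives $\ell(u)\le(6+4m)\beta\le2\nu\beta$. We may take $\chi=8\beta/\eta$.

*Case (P).* Write $Y=y$, so that $G(Y)\preceq(1+\eta/2)Y$. Let

$$\alpha=\frac{\eta}{2n},\qquad W=(1+\eta)(Y+\alpha I)-\alpha(G(I)+I),\qquad u=(Y,W).$$

Then $u+\alpha z^0\in L$. Since $G(I)\preceq nI\preceq nY$, we have $W\succeq(1+\eta/2)Y\succeq G(Y)$, so $u\in\mathcal C$. Also $\operatorname{tr}W\le2n\beta$, and

$$\ell(u)=\operatorname{tr}Y+\operatorname{tr}W-\operatorname{tr}DG(I)[Y].$$

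To bound the last term, note that $G$ is matrix convex and homogeneous. Hence $DG(I)[X]\preceq G(X)$ for $X\succ0$, and $DG(I)[I]=G(I)\succeq0$. Taking $X=2\beta I-Y$ gives

$$-\operatorname{tr}DG(I)[Y]\le\operatorname{tr}G(X)=\operatorname{tr}T(X)X\le2n\beta.$$

So $\ell(u)\le5n\beta$, and we may take $\chi=5n\beta/\eta$.

In both cases $\log(2\nu\chi)=O(N)$. Lemma 4.1 gives the step count and a solution of (2.2) with $o\preceq x\preceq(1+2\nu\chi)o$. In particular $\delta(x,y^0)=O(N)$. Inequality (2.3) at $y^0$, with $\Lambda=r$, gives the error bound. The last assertion follows by substitution, using $r\le\nu$. □

### 4.2. A starting point for the geometric median.

Let $f=\sum_kw_kd(\cdot,p_k)$ with $\sum_kw_k=1$ and $m\ge2$. A minimizer may be far from every data point. We construct a base point that is close to an approximate minimizer, which is all that Assumption 4.3 requires.

Draw an index $j$ with probability $w_j$. Let $\gamma$ be a complete unit speed geodesic through $p_1$ and $p_j$, chosen arbitrarily if they coincide. Let $\gamma(t_k)$ be the projection of $p_k$ onto $\gamma$. Choose $\bar t$ so that both $\{k:t_k\le\bar t\}$ and $\{k:t_k\ge\bar t\}$ have weight at least $1/2$, and set $o=\gamma(\bar t)$.

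This takes $O(mn)$ operations, since $\tanh t_k=-[p_k,\gamma'(0)]/[p_k,\gamma(0)]$.

LEMMA 4.5. *With probability at least $1/3$,*

$$\min\{f(y):\ d(o,y)\le\rho\}\le\min f+3e^{-2\rho}\quad\text{for all }\rho\ge2.$$

*Proof.* Fix a minimizer $x^*$ and subgradients $u_k\in\partial d(\cdot,p_k)(x^*)$ with $\sum_kw_ku_k=0$. The random variable $g_{x^*}(u_1,u_j)$ has mean zero and is at least $-1$. By Markov's inequality it is at most $1/2$ with probability at least $1/3$. Assume this event.

We first show that $h:=d(x^*,\gamma)$ satisfies $\cosh h\le2$. If $h>0$, then $p_1$ and $p_j$ subtend an angle of at least $\pi/3$ at $x^*$. One of them is therefore seen at an angle $\omega\ge\pi/6$ from the perpendicular to $\gamma$. In the resulting right triangle, the cosine of the other acute angle equals $\cosh h\sin\omega$. Hence $\cosh h\le1/\sin\omega\le2$.

Let $D=d(o,x^*)$. We may assume $D>\rho\ge2$. The angle $\vartheta$ at $o$ between $\gamma$ and the segment to $x^*$ satisfies

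$$\sin\vartheta=\frac{\sinh h}{\sinh D}\le\frac{\sqrt3}{\sinh2}<\frac12.$$

Reversing $\gamma$ if necessary, the segment makes an angle less than $\pi/6$ with $\gamma'(\bar t)$.

Suppose $t_k\le\bar t$. Then either $p_k=o$, or the direction from $o$ to $p_k$ makes an angle of at least $\pi/2$ with $\gamma'(\bar t)$. In the latter case it makes an angle of at least $\pi/3$ with the segment.

Let $\zeta(t)$, $0\le t\le D$, parametrize the segment by arc length from $o$, and let $d_k(t)=d(\zeta(t),p_k)$. For the indices with $t_k\le\bar t$, the hyperbolic law of cosines gives

$$\cosh d_k(t)=\cosh d_k(0)\,(\cosh t-\mu_k\sinh t),\qquad -1<\mu_k\le\tfrac12.$$

For $t\ge2$ it follows that

$$d_k'(t)\tanh d_k(t)=1-\frac{(1+\mu_k)e^{-t}}{\cosh t-\mu_k\sinh t}\ge1-6e^{-2t}>0.$$

Thus $d_k'(t)\ge1-6e^{-2t}$ for indices of total weight at least $1/2$. The other indices satisfy $d_k'\ge-1$ almost everywhere. Hence $(f\circ\zeta)'(t)\ge-6e^{-2t}$ for almost all $t\in[2,D]$. Integrating from $\rho$ to $D$ gives $f(\zeta(\rho))\le f(x^*)+3e^{-2\rho}$. □

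THEOREM 4.6. *Let $p_1,\dots,p_m\in\mathbb H^n$, $m\ge2$, have positive weights summing to one, and let $0<\epsilon\le1$. With probability at least $1/3$, Algorithm 1 started from the base point above, with $\eta=c\epsilon/\log(2m/\epsilon)$, returns a point $x$ with*

$$\sum_kw_kd(x,p_k)\le\min f+\epsilon$$

*after $O(\sqrt m\log(2m/\epsilon))$ Newton steps. The constant $c$ and the implied constant are absolute.*

*Proof.* Take $\rho=\max\{2,\frac12\log(6/\eta)\}$. On the event of Lemma 4.5, Assumption 4.3 holds with $R=2\rho$. Hence $N=O(\log(m/\eta))$ in Theorem 4.4, and the error is $O(\eta\log(m/\eta))$. This is at most $\epsilon$ when $c$ is small enough. □

A run that exceeds the step bound can be abandoned. Keeping the best of $k$ independent runs lowers the failure probability to $(2/3)^k$.

## 5. Concluding remarks.

The homogeneous model turns hyperbolic location problems into monotone complementarity problems over second order cones. The same orthogonality argument turns operator scaling and Brascamp–Lieb problems into semidefinite feasibility problems. In both settings the barrier parameter is independent of the diameter. For the hyperbolic median, with a randomized start, so is the number of Newton steps.

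The results have several limits.

- Theorem 2.5 gives a representing cone for every finite geodesically convex function on $\mathbb H^n$, but it does not make that cone tractable.
- We have proved iteration bounds for distances, Busemann functions and (1.2). For Proposition 3.2 and for general quivers we have proved only exactness.
- Apart from the median, the bounds remain linear in $R$, and we have not analyzed bit complexity.
- Tensor scaling is not covered. The example in Section 2.2 shows that in higher rank some geodesically convex functions have no representing cone in the original variables. Whether a larger lifting can handle them is left open.
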